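\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Gain Scheduling of $2\times2$ Linear Hyperbolic PDEs Without Measuring Their Slowly Varying Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain-scheduled backstepping controllers for $2\times2$ hyperbolic Partial Differential Equations (PDEs) measure the in-domain couplings and recompute their gains online. We prove that exponential stability requires neither operation. Suppose that the full state is measured and that the speeds and boundary reflections are known, with $q\neq0$ and $|\rho q|<1$. For every bound $M$ on the couplings and their spatial Lipschitz constants, one finite list of gains, repeated cyclically by a clock, stabilizes all such plants whose couplings vary slowly enough in time. The law is linear and memoryless. It can be designed for any decay rate below the limit that laws of this form obey when the plant is known. Examples delimit the result for large $M$. Stabilizing each frozen plant by a constant gain takes exponentially many gains. No linear causal controller stabilizes the whole family from the collocated boundary output, and none tolerates an exponentially small unknown self-coupling term, even with the full state. The main theorem is an existence result: the length of the list, the overshoot and the admissible rate of variation are not estimated.
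\end{abstract}

\section{Introduction}
Pairs of counter-propagating transport equations describe road traffic, drill strings and open channels. Backstepping stabilizes them from one boundary however strong the in-domain couplings are, using a gain computed from those couplings~\cite{VKC}. When the couplings depend on time, so do the kernel equations that define the gain~\cite{CHOS}.

Event-triggered gain scheduling avoids the time-dependent kernel equations by using the gain of the frozen plant between events. It was developed for reaction-diffusion equations in~\cite{KEK} and for $2\times2$ hyperbolic systems in~\cite{AE}. Zhang, Auriol, Espitia and Yu~\cite{ZAEY} replace the kernel solver by a neural operator, and obtain exponential stability for slowly varying couplings in a compact family. All these designs measure the couplings and evaluate a map from couplings to gains. We ask whether stability requires such a map at all.

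Two approaches are available when the couplings are not measured. A fixed backstepping controller tolerates small errors in them~\cite{AD}. Adaptive controllers allow large errors~\cite{AA}, but they are nonlinear, and their usual guarantee is boundedness and convergence for time-independent parameters. In finite dimensions there is a third approach. Linear periodic controllers can stabilize finite~\cite{KPT} and compact~\cite{LM,Miller} families of plants, and can cope with an uncertain delay in a known plant~\cite{MD}. The work closest to ours is that of Miller~\cite{LM,Miller}, and we borrow its central idea: approximate the ideal input by a polynomial in the unknown parameters, and evaluate that polynomial by probing the plant.

In Miller's method the probing is over before the state has had time to move. A hyperbolic plant does not permit this, because every probe must cross the domain. Evaluating a polynomial of degree $n$ takes time proportional to $n$, during which an unstable state grows exponentially in $n$. Section~\ref{sec:ex} shows that this obstacle can defeat every linear controller. For unknown cross-couplings we overcome it with three facts. The free motion can be predicted far ahead without knowing the couplings. High-frequency probes multiply stored numbers by averages of the couplings while barely exciting the unstable modes. Finally, a null control has polynomial approximations with error $(C/n)^n$, which beats every exponential.

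\textbf{Contributions.}
Assume known speeds and reflections, with $q\ne0$ and $|\rho q|<1$, and full-state measurement. For any compact family of continuous couplings, we construct a periodic sequence of gains that exponentially stabilizes every plant moving slowly enough within the family (Theorem~\ref{thm:main}). The law has the same form as that of~\cite{ZAEY}, but involves no trigger, kernel solver, neural operator or coefficient measurement. To our knowledge, it is the first linear feedback for this class that tolerates uncertainty of any prescribed size in the couplings. We also prove that the conclusion fails for large families if the gain is constant (Theorem~\ref{thm:const}), if only the collocated output is measured, or if a self-coupling is uncertain (Theorem~\ref{thm:nogo}). We do not claim that our admissible rate of variation is as large as that of a design that measures the couplings.

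Section~\ref{sec:pro} states the problem, and Section~\ref{sec:pre} establishes three properties of the frozen plant. The schedule is built in Section~\ref{sec:des} and analyzed in Section~\ref{sec:stab}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

\textbf{Notation.}
We write $\|\cdot\|$ for $L^2$ norms and the induced operator norms, $\inner{\cdot}{\cdot}$ for the spatial $L^2$ product, and $|\mathcal E|$ for Lebesgue measure. The letter $C$ denotes constants that may change from line to line.

\section{Problem formulation}\label{sec:pro}
For $t\ge0$ and $x\in[0,1]$, the plant is
\begin{align}
\partial_tu+\lambda(x)\partial_xu&=\sigma^+(t,x)v,\label{eq:u}\\
\partial_tv-\mu(x)\partial_xv&=\sigma^-(t,x)u,\label{eq:v}\\
u(t,0)=qv(t,0),\qquad v(t,1)&=\rho u(t,1)+U(t).\label{eq:bc}
\end{align}
As in~\cite{ZAEY}, the speeds $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\neq0$ and $|\rho q|<1$. These data are known. The couplings $\sigma=(\sigma^+,\sigma^-)$ are unknown, and the designer is given only a compact set $\mathcal S\subset\mathcal C^0([0,1])^2$.

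\begin{assum}\label{ass}
For all $t,s\ge0$ we have $\sigma(t,\cdot)\in\mathcal S$ and $\|\sigma^\pm(t,\cdot)-\sigma^\pm(s,\cdot)\|_\infty\le l_\sigma|t-s|$.
\end{assum}

The main example is the set $\mathcal S_M$ of pairs of functions that are bounded by $M$ and $M$-Lipschitz. It is compact by the Arzel\`a--Ascoli theorem. Thus every bounded subset of $\mathcal C^1([0,1])^2$ is covered.

A \emph{periodic schedule} is a control law
\begin{equation}\label{eq:law}
U(t)=\int_0^1F_{1,j}(\xi)u(t,\xi)\,d\xi+\int_0^1F_{2,j}(\xi)v(t,\xi)\,d\xi,\qquad t\in[j\tau,(j+1)\tau),
\end{equation}
where $\tau>0$, $F_{i,j}\in\mathcal C^1([0,1])$, and $F_{i,j+J}=F_{i,j}$ for some integer $J\ge1$. The updates are equally spaced, so Zeno behavior cannot occur. Our objective is one periodic schedule that stabilizes all plants satisfying Assumption~\ref{ass} with $l_\sigma$ small. Set
\[
\phi_1(x)=\int_0^x\frac{d\xi}{\lambda(\xi)},\quad
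\phi_2(x)=\int_0^x\frac{d\xi}{\mu(\xi)},\quad
T_2=\phi_2(1),\quad T=\phi_1(1)+T_2,\quad
\kappa^*=\frac1T\ln\frac1{|\rho q|},
\]
with $\kappa^*=\infty$ if $\rho=0$.

\section{Preliminaries on the plant with frozen couplings}\label{sec:pre}
\subsection{Unfolded system and well-posedness}
Let $y_v(x)=T_2-\phi_2(x)$ and $y_u(x)=T_2+\phi_1(x)$. Define $z$ and $c$ on $(0,T)$ by
\[
z(t,y_v(x))=v(t,x),\quad z(t,y_u(x))=\frac{u(t,x)}q,\quad
c(t,y_v(x))=q\sigma^-(t,x),\quad c(t,y_u(x))=\frac{\sigma^+(t,x)}q .
\]
The map $(u,v)\mapsto z$ is an isomorphism onto $H=L^2(0,T)$. Let $\iota$ be the decreasing Lipschitz involution of $[0,T]$ that exchanges $y_u(x)$ and $y_v(x)$, and put $Rz=z\circ\iota$. The plant becomes
\begin{gather}
\partial_tz+\partial_yz=c\,Rz,\qquad z(t,0)=b(t),\qquad z(0,\cdot)=f,\label{eq:z}\\
b(t)=\rho q\,z(t,T)+U(t).\label{eq:b}
\end{gather}
The set $\mathcal S$ corresponds to a compact set $\mathcal A\subset L^\infty(0,T)$, which is equicontinuous on each of $(0,T_2)$ and $(T_2,T)$. Put $m=\|R\|\max_{c\in\mathcal A}\|c\|_\infty$.

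We record the initial state as a past inflow, by setting $b(t)=f(-t)$ on $(-T,0)$. Solutions are understood along characteristics:
\begin{equation}\label{eq:split}
z(t,y)=b(t-y)+r(t,y),\qquad
r(t,y)=(\mathcal W_cz)(t,y):=\int_{\max(y-t,0)}^y(cRz)(t-y+\eta,\eta)\,d\eta .
\end{equation}
We call $r$ the scattered wave. For $L^2$ data, and for each feedback used in Sections~\ref{sec:des} and~\ref{sec:stab}, successive approximation on short time intervals gives a unique solution, which is continuous in $t$ with values in $H$. If a source $\Xi$ is added to the right side of~\eqref{eq:z}, then
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\|z\|^2=b(t)^2-z(t,T)^2+2\inner{z}{cRz+\Xi}.
\end{equation}
In particular, if $\Xi=0$ and $b(t)=\inner{F(t)}{z(t)}+e(t)$ for $t>0$, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|z(t)\|^2\le\exp\Big(2mt+2\int_0^t\|F(s)\|^2ds\Big)\Big(\|f\|^2+2\int_0^te(s)^2ds\Big).
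\end{equation}

Until Section~\ref{sec:stab}, $c\in\mathcal A$ does not depend on time. All limits, bounds and $o(1)$ terms are uniform over $c\in\mathcal A$ and $\|f\|\le1$. Until Section~\ref{sec:refl}, we treat the inflow $b$ as the control.

\subsection{Compactness of the scattered wave}
The following lemma is a uniform version of a classical property of hyperbolic systems~\cite{NRL}.

\begin{lem}\label{lem:comp}
Let $P>0$ and $Q=[0,P]\times[0,T]$. Then $r\in\mathcal C^0(Q)$ and $|r(t,y)|\le C\|b\|_{L^2(-T,t)}$ on $Q$. If $b_n\rightharpoonup b$ in $L^2(-T,P)$ and $c_n\to c$ in $\mathcal A$, then $r_n\to r$ in $\mathcal C^0(Q)$, and $\inner F{z_n}\to\inner Fz$ in $L^2(0,P)$ for each $F\in L^2(0,P;H)$.
\end{lem}
\begin{pf}
By~\eqref{eq:split}, $r=r^1+\mathcal W_cr$, where
\[
r^1(t,y)=\int_{\max(y-t,0)}^yc(\eta)\,b\big(t-y+\eta-\iota(\eta)\big)\,d\eta .
\]
The map $\eta\mapsto\eta-\iota(\eta)$ is Lipschitz with derivative at least $1$. A change of variable therefore gives $r^1(t,y)=\int k_c(t,y,s)b(s)\,ds$. Here $k_c(t,y,\cdot)$ is obtained from one function, linear in $c$ and bounded by $\|c\|_\infty$, by translating it by $t-y$ and restricting it to an interval whose ends are continuous in $(t,y)$. So $(c,t,y)\mapsto k_c(t,y,\cdot)\in L^2$ is continuous and has compact range. Weak convergence is uniform against a compact set of test functions, whence $r_n^1\to r^1$ in $\mathcal C^0(Q)$.

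On $\mathcal C^0(Q)$, the operator $\mathcal W_c^j$ has norm at most $(P\|c\|_\infty)^j/j!$. Hence $(I-\mathcal W_c)^{-1}$ is bounded and continuous in $c$, and $r_n\to r$. The pointwise bound follows because $r(t,\cdot)$ depends only on $b|_{(-T,t)}$. Finally, $z_n(t)$ is bounded and tends weakly to $z(t)$ for every $t$, so the last claim follows by dominated convergence.
\end{pf}

Since $\mathcal A$ is compact, the lemma has two consequences that we use repeatedly. Bounded sets of inflows produce relatively compact sets of scattered waves in $\mathcal C^0(Q)$. Weakly null inflows produce scattered waves that tend to zero, uniformly in $c$.

\subsection{Prediction without the couplings}
Let $S_c(t)f$ be the solution with $b=0$ for $t>0$. This is a semigroup with $\|S_c(t)\|\le\e^{mt}$.

\begin{lem}\label{lem:pred}
For every $\gamma>0$ there is $h\in(0,1]$ with the following property. Given an integer $k\ge1$, put $t_1=k(T+h)$ and $t_2=k(T+2h)$. There are finitely many $f_i\in H$ and $\varphi_i\in L^2(kT,t_1;H)$ such that, for all $c\in\mathcal A$ and $f\in H$,
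\begin{equation}\label{eq:pred}
\Big\|S_c(t_2)f-\sum_i\xi_if_i\Big\|\le2\e^{-\gamma k}\|f\|,\qquad
\xi_i=\int_{kT}^{t_1}\inner{\varphi_i(t)}{S_c(t)f}\,dt .
\end{equation}
\end{lem}
\begin{pf}
For $t\ge T$ we have $S_c(t)f=r(t,\cdot)$. By Lemma~\ref{lem:comp}, on bounded subintervals of $[T,\infty)$ the trajectories with $\|f\|\le1$ and $c\in\mathcal A$ are equicontinuous and stay in a compact subset of $H$. Choose $h\in(0,1]$ such that
\[
4\e^m\|S_c(T+h)-S_c(T)\|\le\e^{-\gamma}\qquad\text{for all }c\in\mathcal A .
\]
Polynomial division gives
\[
X^{2k}=\sum_{j=0}^{k-1}a_jX^j+(X-1)^kq_k(X),\qquad q_k(X)=\sum_{j=0}^k\binom{k-1+j}{j}X^{k-j}.
\]
The coefficients of $q_k$ sum to $\binom{2k}k\le4^k$. Substitute $X=S_c(h)$ and multiply by $S_c(T)^k$ to obtain
\[
\Big\|S_c(t_2)-\sum_{j<k}a_jS_c(kT+jh)\Big\|\le\|S_c(T+h)-S_c(T)\|^k\,4^k\e^{mkh}\le\e^{-\gamma k}.
\]
Now replace each sample $S_c(kT+jh)f$ by its average over a short interval starting at $kT+jh$, and project the sum onto the span of finitely many orthonormal vectors $f_i$. By equicontinuity and compactness, this can be done with additional error at most $\e^{-\gamma k}\|f\|$.
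\end{pf}

\subsection{Polynomial approximation of a null control}
We use the classical device of solving the equations sideways from $x=0$, see~\cite{Russell}, and keep track of the dependence on $c$.

\begin{lem}\label{lem:null}
There are bounded $j$-linear maps $N_j$ from $L^\infty(0,T)^j$ to the bounded operators $H\to L^2(0,T)$, and a constant $C_1$, such that for all $c\in\mathcal A$:
\begin{enumerate}
\item $\|N_j(c,\dots,c)\|\le(C_1/j)^j$ for $j\ge1$;
\item with $N_c=\sum_{j\ge1}N_j(c,\dots,c)$, the inflow $N_cf$ steers $f$ to $z(T)=0$.
\end{enumerate}
\end{lem}
\begin{pf}
\emph{Step 1: an integral equation.}
On $\Sigma=(0,\infty)\times(0,T)$, define
\[
(\mathcal Vg)(t,y)=\int_{y_0}^yg(t-y+\eta,\eta)\,d\eta,\qquad
y_0=\begin{cases}y-t,&t<y,\\ T_2,&t>y.\end{cases}
\]
Let $z^0(t,y)=f(y-t)$ for $t<y$, and $z^0=0$ otherwise. We solve $z=z^0+\mathcal V(cRz)$ in $L^2(\Sigma)$. Any solution satisfies~\eqref{eq:split} with initial state $f$ and inflow
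\begin{equation}\label{eq:nullb}
b(t)=-\int_0^{T_2}(cRz)(t+\eta,\eta)\,d\eta,\qquad t>0,
\end{equation}
whose norm is at most $\sqrt{T_2}\,\|cRz\|_{L^2(\Sigma)}$.

\emph{Step 2: a weighted estimate.}
Put $\underline y=\min(y,\iota(y))\le T_2$. Let $\Lambda(t,y)=t$ if $t<\underline y$, and $\Lambda(t,y)=2T_2-\underline y$ otherwise. Then $0\le\Lambda\le2T_2$, and $\Lambda$ is invariant under $\iota$. Let $\nu=\min(1,\operatorname{ess\,inf}|\iota'|)>0$.

We claim that, along each segment of integration, $\Lambda$ increases at rate at least $\nu$ as $\eta$ moves from $y_0$ to $y$. If $t>y$, the segment lies in the second region, and $\underline\eta$ decreases at rate at least $\nu$ as $\eta$ moves away from $T_2$. If $t<y$, the segment starts in the first region, where the rate is $1$. It can leave that region only once, at some $\eta>T_2$. There $\Lambda$ jumps upward, and afterwards its rate is $|\iota'|$. This proves the claim.

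Equip $L^2(\Sigma)$ with the norm $\|\e^{-\alpha\Lambda}g\|$, where $\alpha>0$. By Young's inequality on each characteristic, $\mathcal V$ has norm at most $1/(\nu\alpha)$. The operator $cR$ still has norm at most $m$. In the unweighted norm this gives
\begin{equation}\label{eq:quasi}
\|(\mathcal VcR)^{j-1}\|\le\e^{2\alpha T_2}\Big(\frac m{\nu\alpha}\Big)^{j-1}.
\end{equation}
Take $\alpha=j$. Then $z=\sum_{j\ge1}(\mathcal VcR)^{j-1}z^0$ converges and solves the equation. Inserting its $j$th term in~\eqref{eq:nullb} defines $N_j$, with one argument for each occurrence of $c$. Claim 1) follows from~\eqref{eq:quasi}.

\emph{Step 3: extinction.}
The set $\{t>\max(y,\iota(y))\}$ is invariant under $\iota$, and it contains the segment of integration of each of its points. Since $z^0$ vanishes on this set, so does every term of the series. Hence $z$ and $b$ vanish for $t>T$, and $z(T)=0$ by continuity.
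\end{pf}

\section{Design of the gain schedule}\label{sec:des}
We construct the feedback on one period $[0,P]$. It is first allowed to have memory.

\subsection{A control law with registers}
A \emph{register law} on $[0,P]$ is a feedback
\begin{equation}\label{eq:reg}
b(t)=\sum_{i=1}^Ng_i(t)\xi_i(t),\qquad\xi_i(t)=\int_0^t\inner{\varphi_i(s)}{z(s)}\,ds,
\end{equation}
where $g_i\in L^2(0,P)$ and $\varphi_i\in L^2(0,P;H)$ vanish on $(0,T)$ and do not depend on $c$.

\begin{prop}\label{prop:reg}
Let $\kappa_1>0$. There are arbitrarily large $P$ for which some register law gives $\|z(P)\|\le\e^{-\kappa_1P}\|f\|$ for all $c\in\mathcal A$ and $f\in H$.
\end{prop}
\begin{pf}
Apply Lemma~\ref{lem:pred} with $\gamma=(2T+2)\kappa_1+1$. For a large integer $k$, put
\[
P=t_2+T\le(2T+2)k,\qquad n=\lfloor kh/(2T)\rfloor .
\]
The law observes on $[0,t_1]$, probes on $[t_1,t_2]$ and steers on $[t_2,P]$. On $(0,t_1)$ we set $b=0$, so that the numbers $\xi_i$ of~\eqref{eq:pred} are held in registers at time $t_1$. Let $\hat f=\sum_i\xi_if_i$.

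\emph{Step 1: an ideal input of degree $n$.}
Let $N_c^{(n)}$ be the sum of the first $n$ terms of $N_c$. By Lemma~\ref{lem:null}, $\|N_c-N_c^{(n)}\|\le(C_1/n)^n$ once $n\ge2C_1$. Suppose that $b=0$ on $(0,t_2)$ and $b(t_2+\cdot)=N_c^{(n)}\hat f$. The inflow $N_c\hat f$ would steer $\hat f$ to zero, so~\eqref{eq:gron} and~\eqref{eq:pred} give
\begin{equation}\label{eq:race}
\|z(P)\|\le2\e^{mT}\Big[\e^{-\gamma k}+\Big(\frac{C_1}n\Big)^n\big(\e^{mt_2}+2\big)\Big]\|f\| .
\end{equation}
Since $h$ does not depend on $k$, both $n$ and $t_2$ grow linearly in $k$. The second term in brackets therefore decays faster than any exponential in $k$. For all large $k$, the right side of~\eqref{eq:race} is at most $\frac13\e^{-\kappa_1P}\|f\|$. Fix any such $k$.

\emph{Step 2: finitely many unknowns.}
Partition $(0,T)$ into intervals $I_l$, with $T_2$ as a node. Choose smooth $\psi_l\ge0$ of integral one with compact support in the interior of $I_l$. Put $\theta_l=\int c\psi_l$ and $\bar c=\sum_l\theta_l1_{I_l}$. By equicontinuity, $\|\bar c-c\|_\infty\to0$ as the mesh tends to zero. Fix a partition for which replacing $N^{(n)}_c$ by $N^{(n)}_{\bar c}$ changes $z(P)$ by at most $\frac13\e^{-\kappa_1P}\|f\|$.

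Call $w=(i,l_1,\dots,l_j)$ a word of degree $j$, where $0\le j\le n$. By multilinearity,
\begin{equation}\label{eq:words}
N^{(n)}_{\bar c}\hat f=\sum_w\xi_w^*\,g_w^*,\qquad\xi^*_w=\xi_i\,\theta_{l_1}\cdots\theta_{l_j},
\end{equation}
where the functions $g^*_w\in L^2(0,T)$ do not depend on $c$ or $f$. It remains to produce the numbers $\xi_w^*$ by linear operations.

\emph{Step 3: multiplication by probing.}
We use one register $\xi_w$ for each word. Those of degree zero are the $\xi_i$. Number the words by distinct positive integers $\#w$, let $\omega$ be a large integer, and put $s_j=t_1+2jT$, so that $s_n\le t_2$. For a word $w$ of degree $j<n$, define
\[
p_w(t)=\sqrt{2/T}\,\sin\big(\pi(\omega+\#w)(t-s_j)/T\big)\,1_{[s_j,s_j+T]}(t).
\]
These functions are Lipschitz and orthonormal. On $(t_1,t_2)$ we apply $b=\sum_w\xi_wp_w$, the sum being over words of degree less than $n$.

Let $wl$ be the word $w$ followed by $l$, and put $\Psi_{wl}(t,y)=\psi_l(y)p_w(t-\iota(y))$. The register $\xi_{wl}$ uses the weight $\varphi_{wl}=-(\partial_t+\partial_y)\Psi_{wl}$, which is supported in $s_j\le t\le s_{j+1}$. Thus every register reaches its final value before it is used, and we write $\xi_w$ for that value. The weak form of~\eqref{eq:z}, followed by~\eqref{eq:split} and orthonormality, gives
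\begin{align}
\xi_{wl}&=\iint c(y)\psi_l(y)\,z(t,\iota(y))\,p_w(t-\iota(y))\,dt\,dy\notag\\
&=\theta_l\,\xi_w+\int c(y)\psi_l(y)\int_{s_j}^{s_j+T}r\big(s+\iota(y),\iota(y)\big)\,p_w(s)\,ds\,dy .\label{eq:mult}
\end{align}
By Lemma~\ref{lem:comp}, the last term is at most $C\|b\|_{L^2(-T,s_{j+1})}$ in absolute value. This norm involves only registers of degree at most $j$. Induction on $j$ shows that all registers, and hence $\|b\|_{L^2(-T,t_2)}$, are bounded independently of $\omega$.

The scattered waves up to time $t_2$ therefore form a bounded equicontinuous family. The inner integral in~\eqref{eq:mult} is a Fourier coefficient of order larger than $\omega$, so it tends to zero uniformly as $\omega\to\infty$. A second induction gives $\xi_w=\xi_w^*+o(1)$ for every word.

\emph{Step 4: steering.}
Apply $b(t_2+\cdot)=\sum_w\xi_wg_w^*$. The complete feedback has the form~\eqref{eq:reg}. Its inflow differs from the ideal inflow of Step 2 by the probes and by a term that is $o(1)$ in $L^2$. The probes are weakly null and vanish on $(P-T,P)$. By~\eqref{eq:split} and Lemma~\ref{lem:comp}, the resulting change in $z(P)$ is $o(1)$. For large $\omega$ it is at most $\frac13\e^{-\kappa_1P}\|f\|$.
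\end{pf}

\subsection{Removal of the registers}
The registers can be stored in the plant itself, as the envelopes of small high-frequency waves. The proof is an averaging argument, as in vibrational feedback control~\cite{SL}. We call $F:[0,P)\to H$ a \emph{step gain} if it takes values in $\mathcal C^1([0,T])$ and is constant on each cell of a uniform partition of $[0,P)$.

\begin{lem}\label{lem:mem}
Let $\bar z$ denote the solution under a register law, and let $\eta>0$. There is a step gain $F$ such that the solution under $b(t)=\inner{F(t)}{z(t)}$ satisfies $\|z(P)-\bar z(P)\|\le\eta\|f\|$ for all $c\in\mathcal A$ and $f\in H$.
\end{lem}
\begin{pf}
\emph{Step 1: envelopes.}
Let $\bar b$ and $\xi_i$ be the signals in~\eqref{eq:reg}. Define $a_i$ by $a_i=0$ for $t<T$ and by the Volterra equation
\begin{equation}\label{eq:env}
a_i(t)=\frac1T\int_0^Ta_i(t-y)\,dy+\inner{\varphi_i(t)}{\bar z(t)} .
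\end{equation}
Then
\begin{equation}\label{eq:env2}
\xi_i(t)=\int_0^T\Big(1-\frac yT\Big)a_i(t-y)\,dy,
\end{equation}
because both sides vanish at $t=T$ and have the same derivative.

As $(c,f)$ varies with $\|f\|\le1$, the solutions $\bar z$ are bounded by Gronwall's inequality, so the $\xi_i$ are bounded and equicontinuous. Hence $\bar b|_{(0,P)}$ stays in a compact subset of $L^2(0,P)$. By~\eqref{eq:split} and Lemma~\ref{lem:comp}, $\bar z|_{[T,P]}$ stays in a compact subset of $\mathcal C^0([T,P];H)$. It follows that each $a_i$ stays in a compact subset of $L^2(0,P)$.

\emph{Step 2: the gain.}
Let $E_i(t)=\sqrt2\cos(i\Omega t)$ for $i=1,\dots,N$, and let $\epsilon>0$. Put $F=0$ for $t<T$, and for $t\ge T$ put
\[
F(t,y)=\sum_{i=1}^N\Big[\frac{g_i(t)}\epsilon\Big(1-\frac yT\Big)E_i(t-y)+\frac1TE_i(t)E_i(t-y)+\epsilon E_i(t)\varphi_i(t,y)\Big].
\]
For fixed $\epsilon$, the norm of $F$ in $L^2(0,P;H)$ is bounded independently of $\Omega$. Let $z^*$ be the solution with initial state $f$ and inflow $b^*=\bar b+\epsilon\sum_ia_iE_i$. By~\eqref{eq:gron}, $\|z^*(P)-\bar z(P)\|\le C\epsilon\|f\|$, with $C$ independent of $\epsilon$ and $\Omega$. Fix $\epsilon$ with $C\epsilon\le\eta/3$.

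\emph{Step 3: averaging.}
Let $\Omega\to\infty$. We use that the Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. First, the products $a_iE_i$ are weakly null, so Lemma~\ref{lem:comp} gives
\[
z^*(t,y)=\bar z(t,y)+\epsilon\sum_j(a_jE_j)(t-y)+o(1)\qquad\text{uniformly on }Q .
\]
Next, $E_iE_j-\delta_{ij}$ is a sum of cosines of frequency at least $\Omega$. For $\psi(y)=1-y/T$ and for $\psi(y)=1/T$, we obtain
\[
\int_0^T\psi(y)E_i(t-y)z^*(t,y)\,dy=\epsilon\int_0^T\psi(y)a_i(t-y)\,dy+o(1),
\]
uniformly for $t\in[T,P]$. In the same way, $\inner{\varphi_i(t)}{z^*(t)-\bar z(t)}\to0$ for almost every $t$, and in $L^2(0,P)$ by dominated convergence. With~\eqref{eq:env} and~\eqref{eq:env2}, these limits yield
\[
\inner F{z^*}=\sum_ig_i\xi_i+\epsilon\sum_ia_iE_i+o(1)=b^*+o(1)\qquad\text{in }L^2(0,P).
\]
So $z-z^*$ has zero initial state and inflow $\inner F{z-z^*}+o(1)$. By~\eqref{eq:gron}, we can fix $\Omega$ with $\|z(P)-z^*(P)\|\le\frac\eta3\|f\|$.

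\emph{Step 4: piecewise constant gains.}
Step gains are dense in $L^2(0,P;H)$. If $z'$ is the solution for a gain $F'$, then $z'-z$ has zero initial state and inflow $\inner{F'}{z'-z}+\inner{F'-F}z$. By~\eqref{eq:gron}, a step gain $F'$ close enough to $F$ changes $z(P)$ by at most $\frac\eta3\|f\|$.
\end{pf}

\subsection{Reflection at the actuated boundary}\label{sec:refl}
The law~\eqref{eq:law} contains no boundary trace, so it cannot cancel the term $\rho q\,z(t,T)$ in~\eqref{eq:b}. In the spirit of the filtering approach of~\cite{ABD}, we cancel only its low frequencies. Let $k_\varepsilon(y)=\varepsilon^{-1}\e^{-(T-y)/\varepsilon}$.

\begin{lem}\label{lem:refl}
Let $0<\kappa_1<\kappa^*$. There is a constant $C_0$, depending only on $\rho q$, $T$ and $\kappa_1$, with the following property. Let $P\ge T$, let $F$ be a step gain, and let $z$ be the solution under $b=\inner Fz$. Let $z_\varepsilon$ solve \eqref{eq:z}--\eqref{eq:b} with the same initial state and $U=\inner{F-\rho qk_\varepsilon}{z_\varepsilon}$. Then, for all small $\varepsilon>0$,
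\[
\|z_\varepsilon(P)-z(P)\|\le C_0\e^{-\kappa_1P}\|f\|\qquad\text{for all }c\in\mathcal A,\ f\in H .
\]
\end{lem}
\begin{pf}
\emph{Step 1: the residual reflection.}
Extend all inflows by zero outside $(-T,P)$. The convolution $D_\varepsilon b(t)=b(t-T)-\int_0^Tk_\varepsilon(y)b(t-y)\,dy$ has the symbol
\[
\frac{\e^{-T/\varepsilon}-\varepsilon s\,\e^{-sT}}{1-\varepsilon s}.
\]
On the imaginary axis this is bounded by $2$ and tends pointwise to zero. Thus $D_\varepsilon$ and its adjoint tend strongly to zero on $L^2(\mathbb R)$. On $\re s=-\kappa_1$ we have $|1-\varepsilon s|\ge\max(1,|\varepsilon s|)$, so the symbol is bounded there by $\e^{\kappa_1T}+\e^{-T/\varepsilon}$. For small $\varepsilon$ it follows that
\begin{equation}\label{eq:contr}
\|\e^{\kappa_1t}\rho qD_\varepsilon b\|\le\vartheta\|\e^{\kappa_1t}b\|,\qquad\vartheta=\tfrac12\big(1+|\rho q|\e^{\kappa_1T}\big)<1 .
\end{equation}
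By~\eqref{eq:b} and~\eqref{eq:split}, the inflow of $z_\varepsilon$ satisfies, on $(0,P)$,
\begin{equation}\label{eq:beps}
b_\varepsilon=\rho qD_\varepsilon b_\varepsilon+\inner F{z_\varepsilon}+\rho q\big[r_\varepsilon(t,T)-\inner{k_\varepsilon}{r_\varepsilon(t,\cdot)}\big].
\end{equation}
The last two terms are bounded at time $t$ by $C\|b_\varepsilon\|_{L^2(-T,t)}$. Apply~\eqref{eq:contr} to $b_\varepsilon1_{(-T,t)}$ and use Gronwall's inequality. This bounds $b_\varepsilon$ in $L^2(-T,P)$ independently of $\varepsilon$. The waves $r_\varepsilon$ are then bounded and equicontinuous, so the bracket in~\eqref{eq:beps} is $o(1)$ as $\varepsilon\to0$. Moreover, $D_\varepsilon b_\varepsilon$ is weakly null.

\emph{Step 2: comparison.}
The difference $\tilde z=z_\varepsilon-z$ has zero initial state, and its inflow satisfies
\[
\tilde b=\rho qD_\varepsilon b_\varepsilon+\inner F{\tilde z}+o(1)\qquad\text{on }(0,P).
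\]
Take any sequence of triples $(\varepsilon,c,f)$ with $\varepsilon\to0$ and $\|f\|\le1$, along which $c$ converges and $\tilde b$ converges weakly. By Lemma~\ref{lem:comp}, the limit satisfies $\tilde b=\inner F{\tilde z}$ with zero initial state, so it vanishes by~\eqref{eq:gron}. Thus $\tilde b$ is weakly null. Consequently $\inner F{\tilde z}$ and the scattered wave of $\tilde z$ are $o(1)$.

Lemma~\ref{lem:comp} also shows that $b1_{(0,P)}=\inner Fz$ stays in a compact subset of $L^2$, so $D_\varepsilon(b1_{(0,P)})=o(1)$. We conclude that
\[
\tilde b=\rho qD_\varepsilon\big(\tilde b+b1_{(-T,0)}\big)+o(1)\qquad\text{in }L^2(0,P).
\]
By~\eqref{eq:contr}, $\|\e^{\kappa_1t}\tilde b\|\le\vartheta/(1-\vartheta)+o(1)$. Therefore
\[
\|\tilde z(P)\|\le\|\tilde b\|_{L^2(P-T,P)}+o(1)\le\frac\vartheta{1-\vartheta}\,\e^{-\kappa_1(P-T)}+o(1),
\]
and the lemma holds with $C_0=\e^{\kappa_1T}/(1-\vartheta)$.
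\end{pf}

\section{Stability analysis}\label{sec:stab}
We now let the couplings depend on time.

\begin{thm}\label{thm:main}
Let $\lambda,\mu\in\mathcal C^1([0,1])$ be positive, let $q\neq0$ and $|\rho q|<1$, and let $\mathcal S\subset\mathcal C^0([0,1])^2$ be compact. For every $\kappa\in(0,\kappa^*)$ there are a periodic schedule~\eqref{eq:law} and constants $l^*>0$, $\Gamma\ge1$ with the following property. For all couplings satisfying Assumption~\ref{ass} with $l_\sigma\le l^*$, every $L^2$ solution of \eqref{eq:u}--\eqref{eq:law} obeys
\begin{equation}\label{eq:decay}
\|(u,v)(t,\cdot)\|\le\Gamma\e^{-\kappa(t-s)}\|(u,v)(s,\cdot)\|,\qquad t\ge s\ge0 .
\end{equation}
Conversely, no periodic schedule achieves~\eqref{eq:decay} with $\kappa>\kappa^*$, even for a single known plant with time-independent couplings.
\end{thm}
\begin{pf}
\emph{Step 1: contraction for frozen couplings.}
Fix $\kappa_1\in(\kappa,\kappa^*)$ and let $C_0$ be given by Lemma~\ref{lem:refl}. Since $C_0$ does not depend on $P$, we can choose $P\ge T$ in Proposition~\ref{prop:reg} with $(C_0+2)\e^{-\kappa_1P}\le\frac12\e^{-\kappa P}$. Apply Lemma~\ref{lem:mem} with $\eta=\e^{-\kappa_1P}$, and then Lemma~\ref{lem:refl}. We obtain a step gain $G=F-\rho qk_\varepsilon$ such that \eqref{eq:z}--\eqref{eq:b} with $U=\inner Gz$ satisfies
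\begin{equation}\label{eq:mono}
\|z(P)\|\le\tfrac12\e^{-\kappa P}\|f\|\qquad\text{for every time-independent }c\in\mathcal A .
\end{equation}
Extend $G$ with period $P$, and let $G_j$ be its value on the $j$th cell. In the original variables this is the schedule~\eqref{eq:law}, with
\[
F_{1,j}(x)=\frac{G_j(y_u(x))}{q\lambda(x)},\qquad F_{2,j}(x)=\frac{G_j(y_v(x))}{\mu(x)} .
\]

\emph{Step 2: slow variation.}
From~\eqref{eq:b} we have $b^2-z(t,T)^2\le U^2/(1-\rho^2q^2)$. Put
\[
L=m+\frac{\max_j\|G_j\|^2}{2(1-\rho^2q^2)} .
\]
By~\eqref{eq:energy}, for frozen or time-varying couplings in $\mathcal A$, the closed loop with a source $\Xi$ satisfies
\begin{equation}\label{eq:growth}
\|z(t)\|\le\e^{L(t-s)}\|z(s)\|+\int_s^t\e^{L(t-t')}\|\Xi(t')\|\,dt' .
\end{equation}
On $[iP,(i+1)P]$, compare $z$ with the solution that starts from $z(iP)$ and has the frozen coupling $c(iP,\cdot)$. Their difference solves the frozen closed loop with source $\Xi=(c(t,\cdot)-c(iP,\cdot))Rz$. Assumption~\ref{ass} gives $\|\Xi\|\le C_ql_\sigma P\|z\|$, where $C_q=\|R\|\max(|q|,1/|q|)$. By~\eqref{eq:mono} and~\eqref{eq:growth},
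\[
\|z((i+1)P)\|\le\big(\tfrac12\e^{-\kappa P}+C_ql_\sigma P^2\e^{LP}\big)\|z(iP)\| .
\]
The factor is at most $\e^{-\kappa P}$ when $l_\sigma\le l^*:=\e^{-(L+\kappa)P}/(2C_qP^2)$. Iterate over the full periods in $[s,t]$, and use~\eqref{eq:growth} on the at most two remaining pieces. This gives
\[
\|z(t)\|\le\e^{2(L+\kappa)P}\e^{-\kappa(t-s)}\|z(s)\|,
\]
which implies~\eqref{eq:decay}.

\emph{Step 3: optimality of the rate.}
Fix a plant with time-independent couplings, a schedule, and an integer $N\ge1$. Take an orthonormal sequence of initial states $f_n$. The closed-loop inflow depends linearly and boundedly on the initial state, so $b_n\rightharpoonup0$ in $L^2(-T,NT)$. By Lemma~\ref{lem:comp}, $r_n\to0$ uniformly and $U_n\to0$ in $L^2$. Hence $b_n(t)=\rho q\,b_n(t-T)+o(1)$ in $L^2(0,NT)$, and
\[
\|z_n(NT)\|\to|\rho q|^N=\e^{-\kappa^*NT}.
\]
Since $N$ is arbitrary, \eqref{eq:decay} forces $\kappa\le\kappa^*$.
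\end{pf}

\begin{rem}
If the term $-\rho u(t,1)$ may be added to~\eqref{eq:law}, the plant reduces to the case $\rho=0$. Theorem~\ref{thm:main} then gives any prescribed decay rate, with no restriction on $|\rho q|$.
\end{rem}

\begin{rem}
The schedule lets the plant evolve almost freely for most of each period, and its parameters are chosen by compactness arguments. One should expect $J$ and $\Gamma$ to be very large and $l^*$ to be very small. Theorem~\ref{thm:main} identifies the information that stability requires. It is not proposed as a practical substitute for the controller of~\cite{ZAEY}.
\end{rem}

\section{Examples and limitations}\label{sec:ex}
Throughout this section, $\lambda=\mu=q=1$, $\rho=0$, and the couplings do not depend on time. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,1]$. Put $\chi_2(x)=\chi(x/2)$.

\subsection{Constant gains}
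The first example shows that the time dependence of the gain is essential.

\begin{thm}\label{thm:const}
There is an absolute constant $C$ with the following property. Let $\theta_0>0$, and let $U=\int_0^1(F_1u+F_2v)\,d\xi$ with any fixed $F_1,F_2\in L^2(0,1)$. The values $\theta\in[\theta_0,2\theta_0]$ for which the closed loop with $\sigma=(0,\theta\chi)$ has only bounded solutions lie in a set of measure at most $C\e^{-\theta_0/16}$. Consequently, for some $a>0$ and all large $M$, a list of constant gains that contains a stabilizing gain for each plant in $\mathcal S_M$ has at least $\e^{aM}$ members.
\end{thm}
\begin{pf}
\emph{Step 1: characteristic function.}
Put $\hat\chi(x,s)=\int_0^x\chi(\xi)\e^{-2s\xi}d\xi$. The pair $u=\e^{s(t-x)}$, $v=\e^{s(t+x)}(1-\theta\hat\chi(x,s))$ solves the closed loop exactly when $A(s)=\theta B(s)$, where
\begin{align*}
A(s)&=1-\int_0^1F_1(x)\e^{-s(1+x)}dx-\int_0^1F_2(x)\e^{-s(1-x)}dx,\\
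B(s)&=\hat\chi(1,s)-\int_0^1F_2(x)\e^{-s(1-x)}\hat\chi(x,s)\,dx .
\end{align*}
Let $\mathcal E$ be the set of $\theta\in[\theta_0,2\theta_0]$ for which $A-\theta B$ has no zero in $\re s>0$. It contains the values in the statement, and it is compact by Hurwitz's theorem.

As $\re s\to\infty$, we have $A\to1$, $B-\hat\chi(1,s)A=O(\e^{-\re s})$, and $\hat\chi(1,s)=\frac1{2s}+O(\e^{-\re s/4})$. Hence the function
\[
\Theta(s)=\int_{\mathcal E}\frac{B(s)\,d\theta}{A(s)-\theta B(s)},
\]
which is holomorphic in $\re s>0$, equals $\int_{\mathcal E}(2s-\theta)^{-1}d\theta+O(\e^{-\re s/4})$. By Cauchy's estimate, this expansion may be differentiated.

\emph{Step 2: a bound independent of the gain.}
If $B(s)\ne0$, put $\zeta=A(s)/B(s)$. Then $|\im\Theta(s)|\le\int_{\mathcal E}|\im\zeta|\,|\zeta-\theta|^{-2}d\theta\le\pi$. If $B(s)=0$, then $\Theta(s)=0$. The gradient estimate for bounded harmonic functions now gives $|\Theta'(s)|\le2\pi/\re s$. Thus
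\[
\mathcal I=-\frac1{2\pi\mathrm i}\int_{\re s=\gamma}\Theta'(s)\,\frac{\e^{s/4}}{s^2}\,ds
\]
does not depend on $\gamma\ge1$. Taking $\gamma=1$ gives $|\mathcal I|\le\pi\e^{1/4}$. As $\gamma\to\infty$, the remainder in Step 1 contributes $O(1/\gamma)$, and Laplace inversion gives
\[
\mathcal I=\int_{\mathcal E}\int_0^{1/4}\Big(\frac14-t\Big)\frac t2\,\e^{\theta t/2}\,dt\,d\theta
\ge|\mathcal E|\,\e^{\theta_0/16}\int_{1/8}^{1/4}\Big(\frac14-t\Big)\frac t2\,dt .
\]
This proves the first claim. For the second, take $\theta_0=M/(2\|\chi'\|_\infty)$, so that all these plants lie in $\mathcal S_M$. The sets $\mathcal E$ of the gains in the list must cover $[\theta_0,2\theta_0]$.
\end{pf}

\subsection{Boundary measurement and uncertain self-coupling}
Write the measurement as $Y=Y_0+\mathcal GU$, where $Y_0$ is the free response. A \emph{linear causal controller} is a linear map $\mathcal K:Y\mapsto U\in L^2_{\rm loc}([0,\infty))$ such that $U|_{[0,t]}$ depends only on $Y|_{[0,t]}$. It may be time-varying and have unlimited memory. We require only well-posedness: for each plant considered, $I-\mathcal K\mathcal G$ has a causal inverse.

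\begin{thm}\label{thm:nogo}
There is $a>0$ such that the following statements hold for all large $M$.
\begin{enumerate}
\item If $Y=u(\cdot,1)$, then every linear causal controller leaves an unbounded solution for some $\sigma\in\mathcal S_M$.
\item There is $\bar\sigma\in\mathcal S_M$ with the following property. Let $\sigma=\bar\sigma$, let $Y=(u,v)$, and add a term $\sigma^0(x)v$ to the right side of~\eqref{eq:v}. Then every linear causal controller leaves an unbounded solution for some $\sigma^0$ with $\|\sigma^0\|_{\mathcal C^1}\le\e^{-aM}$.
\end{enumerate}
\end{thm}
\begin{pf}
In each case we exhibit a family of plants, indexed by $\beta\in[1-\delta,1]$, in which $\beta$ acts as an uncertain loop gain behind a delay.

\emph{Step 1: a reference plant.}
Let $s_0\ge8$ and $\bar\sigma=(0,2s_0\chi-\chi')$. Put $\Phi=(\Phi_u,\Phi_v)=\e^{-s_0x}(1,\chi(x))$. Then $\e^{s_0t}\Phi$ is a free solution of the plant with couplings $\bar\sigma$. For any solution $(\bar u,\bar v)$ of that plant, let
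\[
Z(t,x)=\int_0^x(\Phi_u\bar v+\Phi_v\bar u)\,d\xi,\qquad W(x)=2\int_0^x\Phi_u\Phi_v\,d\xi .
\]
We have $\frac1{2s_0}\le W(1)\le\frac1{s_0}$. Integration by parts gives
\begin{equation}\label{eq:Z}
\partial_tZ=s_0Z+\Phi_u\bar v-\Phi_v\bar u .
\end{equation}
Let $(u^0,v^0)$ be the response of the reference plant to $U$ from rest. From now on, take $(\bar u,\bar v)=\beta^{-1}\e^{s_0t}\Phi+(u^0,v^0)$. Equation~\eqref{eq:Z} at $x=1$ gives
\begin{equation}\label{eq:p}
\beta\e^{-s_0t}Z(t,1)=W(1)+\beta\e^{-s_0}\int_0^t\e^{-s_0t'}U(t')\,dt' .
\end{equation}
In both families below, the plant with $\beta=1$ is the reference plant. Each plant has an initial state for which boundedness of the solution implies boundedness of $Z(\cdot,1)$, and for which
\begin{equation}\label{eq:aff}
Y=Y_0+\mathcal G_0U+(\beta-1)\mathcal G_1U .
\end{equation}
Here $Y_0$, $\mathcal G_0$ and $\mathcal G_1$ do not depend on $\beta$, and the linear map $\mathcal G_1$ has a delay of at least $\frac12$.

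\emph{Step 2: the family for 1).}
We use a double commutation transformation, as in~\cite{Teschl}. For $\alpha\in[0,1]$, put
\[
k(x)=\frac\alpha{1+\alpha W(x)},\quad\beta=\frac1{1+\alpha W(1)},\quad
\sigma^+=-2\chi_2k\Phi_u^2,\quad\sigma^-=\bar\sigma^-+2k\Phi_v^2 .
\]
Then $\beta$ ranges over $[1-\delta,1]$ with $\delta\ge1/(3s_0)$. The couplings have $\mathcal C^1$ norm at most $C_\chi s_0$, where $C_\chi$ depends only on $\chi$. We take $s_0=M/C_\chi$.

On $[0,\frac14]$, define $(u,v)=(\bar u,\bar v)-kZ\Phi$. Using~\eqref{eq:Z} and $k'=-2k^2\Phi_u\Phi_v$, we find
\[
(\partial_t+\partial_x)u=-2k\Phi_u^2(\bar v-kZ\Phi_v),\qquad
(\partial_t-\partial_x)v=(\bar\sigma^-+2k\Phi_v^2)(\bar u-kZ\Phi_u).
\]
These are \eqref{eq:u}--\eqref{eq:v}. The transformation preserves the boundary condition at $x=0$ and the value of $v$ at $x=\frac14$. It is a Volterra transformation, hence boundedly invertible.

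On $[\frac14,1]$ we have $\sigma^-=0$ and $k=(1-\beta)/W(1)$. There we put $v=v^0$ and obtain $u$ from~\eqref{eq:u}, with initial value $\Phi_u$ and inflow
\[
u(t,\tfrac14)=\e^{s_0t}\Phi_u(\tfrac14)+u^0(t,\tfrac14)-\frac{1-\beta}{W(1)}\,\Phi_u(\tfrac14)\int_0^{1/4}(\Phi_uv^0+\Phi_vu^0)\,d\xi .
\]
The source $\sigma^+v^0$ on this interval is also proportional to $1-\beta$, and it is supported in $x\le\frac12$. So $Y=u(\cdot,1)$ satisfies~\eqref{eq:aff} with $Y_0(t)=\e^{s_0(t-1)}$. If $(u,v)$ is bounded, then so is $Z(t,1)=Z(t,\frac14)+\int_{1/4}^1\Phi_uv\,d\xi$.

\emph{Step 3: the family for 2).}
Let $\delta=9\e^{-s_0/2}$, $\zeta(x)=1+(\beta-1)\chi_2(x)$ and $\sigma^0=-\zeta'/\zeta$. Then $\|\sigma^0\|_{\mathcal C^1}\le C\delta\le\e^{-aM}$ for $a=1/(4C_\chi)$ and large $M$. Since $\zeta=\beta$ on $[0,\frac14]$, the pair
\[
(u,v)=(\beta\bar u,\zeta\bar v)=\e^{s_0t}\Phi+(u^0,v^0)+(\beta-1)(u^0,\chi_2v^0)
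\]
solves the modified plant with input $U$. This has the form~\eqref{eq:aff}, and boundedness of $(u,v)$ again implies that of $Z(\cdot,1)$.

\emph{Step 4: a polynomial inequality.}
By~\eqref{eq:aff}, the closed-loop input satisfies $U=U_0+(\beta-1)\mathcal LU$, where
\[
U_0=(I-\mathcal K\mathcal G_0)^{-1}\mathcal KY_0,\qquad\mathcal L=(I-\mathcal K\mathcal G_0)^{-1}\mathcal K\mathcal G_1 .
\]
The map $\mathcal L$ has a delay of at least $\frac12$, so $U=\sum_{j<n}(\beta-1)^j\mathcal L^jU_0$ on $[0,n/2]$. At $t=n/2$, the right side of~\eqref{eq:p} is therefore a polynomial $p_n(\beta)$ of degree at most $n$, with $p_n(0)=W(1)$.

Suppose that all closed-loop solutions are bounded. Then the closed sets
\[
\mathcal E_N=\{\beta\in[1-\delta,1]:\ |p_n(\beta)|\le N\e^{-s_0n/2}\text{ for all }n\}
\]
increase to $[1-\delta,1]$, so $|\mathcal E_N|\ge\delta/2$ for some $N$. The Remez inequality~\cite{BE} states that $\max_{[0,1]}|p|\le(4/|\mathcal E|)^n\sup_{\mathcal E}|p|$ for every polynomial $p$ of degree at most $n$ and every $\mathcal E\subset[0,1]$ of positive measure. It gives
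\[
0<W(1)\le N\big(8\e^{-s_0/2}/\delta\big)^n\qquad\text{for all }n .
\]
Hence $\delta\le8\e^{-s_0/2}$, which is false for both families when $M$ is large.
\end{pf}

\begin{rem}
In these examples the controller must reproduce $1/\beta$ with polynomials whose degree grows only linearly in time. The error can then decay only geometrically, and a strong instability outruns it. With full-state measurement and cross-couplings only, \eqref{eq:mult} lets the controller multiply by averages of the couplings themselves. The null control is an entire function of the couplings, which is why the right side of~\eqref{eq:race} tends to zero for every $M$.
\end{rem}

\section{Conclusion}\label{sec:con}
For $2\times2$ hyperbolic systems with known speeds and reflections, $q\ne0$, $|\rho q|<1$ and full-state measurement, a gain schedule can be fixed in advance for an entire compact family of sufficiently slowly varying couplings. Measuring the couplings is needed neither for exponential stability nor for approaching the best decay rate of such schedules. For large families, the conclusion fails with a constant gain, and it fails for all linear controllers under collocated output feedback or uncertain self-coupling. It remains open how much overshoot and tolerance to time variation must be sacrificed by ignoring the couplings, and whether the speeds and reflections may also be unknown.

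\begin{thebibliography}{99}
\bibitem{VKC} R.~Vazquez, M.~Krstic, and J.-M.~Coron. Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system. In \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\bibitem{CHOS} J.-M.~Coron, L.~Hu, G.~Olive, and P.~Shang. Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space. \emph{J. Differential Equations}, 271, 2021.
\bibitem{KEK} I.~Karafyllis, N.~Espitia, and M.~Krstic. Event-triggered gain scheduling of reaction-diffusion PDEs. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2005.13945.
\bibitem{AE} J.~Auriol and N.~Espitia. Event-triggered gain scheduling of $2\times2$ linear hyperbolic PDEs with time and space varying coupling coefficients. In \emph{Proc. IEEE Conf. Decision and Control}, 2024.
\bibitem{ZAEY} Y.~Zhang, J.~Auriol, N.~Espitia, and H.~Yu. Event-triggered gain scheduling of $2\times2$ linear hyperbolic PDEs via neural operators (full version). arXiv:2606.31052, 2026.
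\bibitem{AD} J.~Auriol and F.~Di~Meglio. Robust output feedback stabilization for two heterodirectional linear coupled hyperbolic PDEs. \emph{Automatica}, 115, 2020.
\bibitem{AA} H.~Anfinsen and O.~M.~Aamo. \emph{Adaptive Control of Hyperbolic PDEs}. Springer, 2019.
\bibitem{KPT} P.~P.~Khargonekar, K.~Poolla, and A.~Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{LM} L.~Luo and D.~E.~Miller. Near optimal LQR performance for uncertain first order systems. In \emph{Proc. Mathematical Theory of Networks and Systems}, 2002.
\bibitem{Miller} D.~E.~Miller. Near optimal LQR performance for a compact set of plants. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{MD} D.~E.~Miller and D.~E.~Davison. Stabilization in the presence of an uncertain arbitrarily large delay. \emph{IEEE Trans. Automat. Control}, 50, 2005.
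\bibitem{NRL} A.~F.~Neves, H.~de~Souza~Ribeiro, and O.~Lopes. On the spectrum of evolution operators generated by hyperbolic systems. \emph{J. Funct. Anal.}, 67, 1986.
\bibitem{Russell} D.~L.~Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. \emph{SIAM Review}, 20, 1978.
\bibitem{SL} K.~Shujaee and B.~Lehman. Vibrational feedback control of time delay systems. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{ABD} J.~Auriol, F.~Bribiesca~Argomedo, and F.~Di~Meglio. Robustification of stabilizing controllers for ODE--PDE--ODE systems: a filtering approach. \emph{Automatica}, 147, 2023.
\bibitem{Teschl} G.~Teschl. Deforming the point spectra of one-dimensional Dirac operators. \emph{Proc. Amer. Math. Soc.}, 126, 1998.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
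\end{thebibliography}
\end{document}
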